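# Timeliness of Parallel Status Updating Beyond Zero-Wait: The Minimum Age with Heterogeneous Exponential Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel devices keep a monitor fresh, but how fresh depends on when they sample. We consider $N$ non-preemptive devices with independent exponential service times of rates $\mu_i$, together with a Poisson stream of instantaneous updates of rate $\lambda\ge0$. Chen et al. derived the average Age of Information (AoI) of this system under zero-wait sampling. We study the infimum over all causal policies of a central controller with instantaneous acknowledgments. With $\sigma^2=\sum_i\mu_i^2$, we prove that it is at least $\int_0^\infty(1+\lambda t+\sigma^2t^2/2)^{-2}dt$. As $\max_i\mu_i/(\lambda+\sigma)\to0$, it is asymptotic to a function of $\lambda$ and $\sigma$ alone, which lies strictly below the zero-wait limit. For $\lambda=0$ this function is $c_*/\sigma$ with $1.110<c_*<1.214$, whereas zero-wait has constant $\sqrt{\pi/2}\approx1.253$. For arbitrary rates and any fixed relative accuracy, the infimum and a policy achieving that accuracy can be computed with $O(N)$ real-number operations, plus a very large accuracy-dependent constant.

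## I. Introduction

Remote control and monitoring rely on recent measurements. Their freshness is commonly quantified by the Age of Information (AoI), the time since the freshest delivered update was generated [2], [3].

For one server that samples at will, the natural rule is zero-wait (ZW), which takes a new sample as soon as the previous one is delivered. ZW is not optimal in general, and the optimal waiting rule is known [4], [5].

Much of the work on parallel servers assumes externally generated updates. Average ages were obtained in [6]–[8], and age distributions for the Erlang loss system in [9]. Optimality properties of last-generated-first-served scheduling were proved in [10]. For independent parallel queues, the age is the minimum of the individual ages, so its tail is a product [11], [12].

Less is known when parallel devices sample at will. Two ZW devices were analyzed in [13]. Akar and Ulukus [14] found the age distribution for two servers and improved on ZW by freezing and preemption. The closest work is that of Chen et al. [1]. Their Theorems 1 and 2 give the average AoI of $N$ heterogeneous exponential ZW devices, without and with a Poisson stream, as sums over $N^N$ and $(N+1)^N$ states.

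These results evaluate particular sampling rules. To our knowledge, the smallest AoI that the devices of [1] can achieve has not been characterized. The elementary lower bound $1/(\lambda+\sum_i\mu_i)$ is below the ZW value by a factor of order $\sqrt N$ for identical devices with $\lambda=0$. Direct dynamic programming must track the age of every update in service.

We keep the devices of [1] and remove the ZW restriction, allowing any causal policy of a central controller with instantaneous acknowledgments. Our contributions are as follows.

- For every $N$ and all rates, we prove a closed-form lower bound on the age distribution and the average AoI of every policy (Theorem 1). The formula of [1] is therefore always within a factor $1.81$ of the optimum. For $\lambda=0$, it is within a factor $2/\sqrt\pi+\max_i\mu_i/\sigma$.
- When $\max_i\mu_i/(\lambda+\sigma)\to0$, we identify the minimum AoI asymptotically as the value of a control problem with parameters $\lambda$ and $\sigma$ (Theorem 2). At every fixed $\lambda/\sigma$, ZW loses a constant factor in this limit (Theorem 3).
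- For arbitrary rates, we compute the minimum AoI and a near-optimal policy to any fixed relative accuracy, with a number of real operations linear in $N$ (Theorem 4).

We bound the limiting value but do not obtain it in closed form. The convergence rate in Theorem 2 and the constant in Theorem 4 are far from practical.

## II. System Model

### A. Multi-Queue System and Causal Policies

We use the terminology of [1]. There are $N\ge1$ type-1 devices with service rates $\mu_i>0$, and device 1 is a fastest one. The type-2 devices together deliver updates of age zero as a Poisson process of rate $\lambda$. The *Basic System* has $\lambda=0$, and the *Hybrid System* has $\lambda>0$.

Each type-1 device has an independent Poisson clock of rate $\mu_i$. An idle device may sample, which makes it busy with an update stamped with the current time. At its next tick it delivers that update and becomes idle. Service cannot be interrupted. Initially, all devices are busy with updates stamped $0$.

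A *causal policy* chooses the sampling times as stopping times with respect to the clocks, the type-2 arrivals, and an independent random seed. Ticks of idle devices have no physical effect and can be drawn from the seed. The controller therefore needs only an immediate acknowledgment of each delivery.

### B. AoI Metric

Let $\Delta(t)$ be $t$ minus the largest stamp delivered by time $t$, with $\Delta(0)=0$. For a policy $\nu$, define
$$
\Delta^\nu=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\Delta(t)\,dt,\qquad \Delta^*=\inf_\nu\Delta^\nu .
$$
We call $\Delta^*$ the minimum average AoI. Put
$$
\sigma^2=\sum_{i=1}^N\mu_i^2,\qquad \epsilon=\frac{\mu_1}{\lambda+\sigma},\qquad Y(t)=\lambda t+\frac{\sigma^2t^2}2,
$$
$$
Z(\lambda,\sigma)=\int_0^\infty e^{-Y(t)}dt,\qquad L(\lambda,\sigma)=\int_0^\infty\frac{dt}{(1+Y(t))^2}.
$$

### C. The Zero-Wait Baseline

Under ZW and for $x<t$, we have $\Delta(t)>x$ exactly when $[t-x,t]$ contains no type-2 arrival and at most one tick of each clock. The quantity computed in [1] is thus
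$$
\Delta^{\rm ZW}=\int_0^\infty e^{-\lambda x}\prod_{i=1}^N(1+\mu_ix)e^{-\mu_ix}\,dx. \tag{1}
$$
This identity is not new in substance. It is the product rule of [11], [12], and for $\lambda=0$ it is the Poisson embedding of the birthday problem with unequal probabilities [15].

**Lemma 1.** *The integrand in (1) is at most $(1+\sigma x)e^{-(\lambda+\sigma)x}$. Moreover,*
$$
\Delta^{\rm ZW}\le\frac{\lambda+2\sigma}{(\lambda+\sigma)^2},\qquad
Z\le\Delta^{\rm ZW}\le\int_0^\infty(1+\mu_1t)e^{-Y(t)}dt\le(1+2\epsilon)Z .
$$

*Proof:* See Appendix A.

## III. Pooling Analysis Framework

In the spirit of Whittle's relaxation [16], we replace the availability constraints of individual devices by one average constraint.

A *pool* is driven by a unit-rate Poisson process $\Xi$ of points $(u,t)\in(0,\infty)^2$. We call $u$ the level and $t$ the time. The controller observes the past of $\Xi$ and of the type-2 stream, and may randomize. It chooses an adapted, nondecreasing, right-continuous process $U$ with $U(0-)=0$. Level $u$ receives the stamp
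$$
S(u)=\inf\{t:U(t)\ge u\}.
$$
A point $(u,t)$ with $u\le U(t-)$ delivers, at time $t$, an update stamped $S(u)$.

Let $\Psi(\lambda,\sigma)$ be the infimum of the average AoI of a monitor fed by the type-2 stream and the pool, subject to
$$
\limsup_{\tau\to\infty}\mathbb EU(\tau)/\tau\le\sigma^2. \tag{2}
$$
The map $(u,t)\mapsto(au,t/a)$ preserves the law of $\Xi$, so $\Psi(a\lambda,a\sigma)=\Psi(\lambda,\sigma)/a$.

**Lemma 2.** *Under any causal policy, a set $\mathcal S$ of devices can be replaced by a pool with $\mathbb EU(\tau)\le\tau\sum_{i\in\mathcal S}\mu_i^2$, without changing the law of the age process. In particular, $\Psi\le\Delta^*$.*

*Proof:* Whenever device $i\in\mathcal S$ would sample, raise $U$ by $\mu_i$. Treat the first later point in the new strip of levels as its next tick. The strips are disjoint, so these ticks are independent and have the correct rates. Further points in a strip only repeat a delivered stamp. Ticks of idle devices are drawn from the seed. Device $i$ samples at most once per tick, so it contributes at most $\mu_i\cdot\mu_i\tau$ to $\mathbb EU(\tau)$. ∎

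## IV. Minimum Average AoI of the Multi-Queue System

### A. A Lower Bound for Every Policy

Define $G$ by
$$
G\left(\int_0^t\frac{dv}{1+Y(v)}\right)=\frac1{1+Y(t)},\qquad t\ge0,
$$
with $G=0$ beyond the range of the integral. In the Basic System, $G(x)=\cos^2(\sigma x/\sqrt2)$ up to its first zero.

**Theorem 1.** *For every causal policy, and for every pool control satisfying (2),*
$$
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\Pr[\Delta(t)\ge x]\,dt\ge G(x),\qquad x\ge0 .
$$
*Consequently, $\Delta^*\ge\Psi(\lambda,\sigma)\ge L(\lambda,\sigma)$.*

*Proof:* See Appendix B.

**Corollary 1.** *Every system satisfies*
$$
L\ge\frac1{\lambda+2\sqrt2\,\sigma/\pi},\qquad \Delta^{\rm ZW}\le\frac{4\sqrt2}{\pi}\Delta^*<1.81\,\Delta^* .
$$
*The Basic System also satisfies $\Delta^{\rm ZW}\le(2/\sqrt\pi+\epsilon)\Delta^*$.*

*Proof:* See Appendix C.

### B. The Many-Device Limit

The pool relaxation becomes exact when no device dominates.

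**Theorem 2.** *If $\epsilon\le n^{-15}$ for an integer $n\ge2$, then*
$$
\Psi(\lambda,\sigma)\le\Delta^*\le(1+9/n)^2\,\Psi(\lambda,\sigma).
$$
*Thus $\Delta^*=(1+O(\epsilon^{1/15}))\Psi(\lambda,\sigma)$ as $\epsilon\to0$, uniformly in $N$, $\lambda$, and the service rates.*

*Proof:* See Appendices D and E.

**Theorem 3.** *The function $\Psi$ has the following properties.*

*(a) $\Psi(0,\sigma)=c_*/\sigma$, where $\pi/(2\sqrt2)\le c_*<1.214$.*

*(b) For $\lambda>0$ and every $a\ge0$,*
$$
\frac1\lambda-\Psi(\lambda,\sigma)\ge(1+a)e^{-a}\left(\frac1\lambda-Z(\lambda,\sigma e^{a/2})\right). \tag{3}
$$
*In particular, $\Psi(\lambda,\sigma)<Z(\lambda,\sigma)$.*

*(c) As $\lambda/\sigma\to\infty$,*
$$
\frac1\lambda-\Psi\ \sim\ \frac1\lambda-L\ \sim\ \frac{\sigma^2}{\lambda^3}\ln\frac{\lambda^2}{\sigma^2},
\qquad\text{whereas}\qquad \frac1\lambda-Z\le\frac{\sigma^2}{\lambda^3}.
$$

*Proof:* See Appendix F.

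Part (c) shows that Theorem 1 gives the correct leading term for the benefit of the pool when type-2 updates dominate. This benefit exceeds the ZW benefit by an unbounded factor. Lemma 1 and Theorems 2 and 3 also give the following at once.

**Corollary 2.** *Fix $\lambda/\sigma$ and let $\epsilon\to0$. Then $\Delta^{\rm ZW}/\Delta^*\to Z/\Psi>1$. For the Basic System, the limit lies between $1.032$ and $1.129$.*

### C. Arbitrary Systems

We count real arithmetic, comparisons, square roots, and exponentials at unit cost.

**Theorem 4.** *There is an algorithm that, given $\lambda,\mu_1,\dots,\mu_N$ and an integer $n\ge2$, returns a causal policy $\nu$ and a number $\widehat V$ with*
$$
\Delta^*\le\Delta^\nu\le\widehat V\le(1+11/n)^2\Delta^* .
$$
*It uses $O(N)+C(n)$ operations, where $C(n)$ depends only on $n$.*

*Proof:* See Appendices D and G.

## V. Numerical Results

Table I evaluates the formulas above and involves no simulation. The first upper bound is Theorem 3(a). The others use (3) with $a=\ln2$, $\ln2$, and $\ln4$. Bounds are rounded outward.

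**Table I.** Average AoI in the many-device limit, in units of $1/\sigma$.

| $\lambda/\sigma$ | Lower bound $L$ | Upper bound on $\Psi$ | ZW value $Z$ |
|---|---|---|---|
| 0 | 1.110 | 1.214 | 1.253 |
| 1 | 0.570 | 0.616 | 0.656 |
| 2 | 0.376 | 0.398 | 0.421 |
| 4 | 0.220 | 0.227 | 0.237 |

At $\lambda=\sigma$, ZW is more than 6% above the limiting optimum. The lower bound also applies to finite systems. For 100 unit-rate devices and $\lambda=0$, ZW gives about $0.132$, and no causal policy goes below $0.111$.

## VI. Conclusion

For non-preemptive exponential devices with central control and instantaneous acknowledgments, we passed from the ZW age of [1] to the minimum over all causal policies. This minimum has a closed-form lower bound and a linear-time approximation scheme. When no device dominates, it depends asymptotically on the service rates only through $\sum_i\mu_i^2$. The exact value of $c_*$ and the extension to general service times remain open.

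## Appendix

### A. Proof of Lemma 1

The integrand in (1) is a survival function with hazard rate $\lambda+\sum_i\mu_i^2x/(1+\mu_ix)$. This rate lies between $\lambda+\sigma^2x/(1+\mu_1x)$ and $\lambda+\sigma^2x$. The upper estimate gives $\Delta^{\rm ZW}\ge Z$. The lower estimate and $\mu_1\le\sigma$ give the bound on the integrand, whose integral is $(\lambda+2\sigma)/(\lambda+\sigma)^2$.

The cumulative hazard is at least $\lambda x+\sigma^2\mu_1^{-2}(\mu_1x-\ln(1+\mu_1x))$. At $x=t+\mu_1t^2/2$ we have $\ln(1+\mu_1x)\le\mu_1t$, so this is at least $Y(t)$. Changing variables gives the integral bound.

Finally, $Y(s+t)\ge Y(s)+Y(t)$ implies $\int_0^\infty te^{-Y(t)}dt\le Z^2$. Also $\mu_1Z\le2\epsilon$, because $Z\le2/(\lambda+\sigma)$. ∎

### B. Proof of Theorem 1

By Lemma 2, it suffices to treat a pool control. Fix $b>\sigma^2$ and $X>0$, and take $\tau$ so large that $\mathbb EU(\tau+X)\le b\tau$. For $s\ge0$ and $0\le x\le X$, put
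$$
I_s(x)=\mathbf 1\{\Delta(s+x)\ge x\},\qquad h_s(x)=\lambda+U(s+x)-U(s).
$$
The indicator $I_s$ drops to zero at the first delivery stamped after $s$. Such deliveries have intensity $h_s(x-)$. Define
$$
m_j(x)=\frac1\tau\int_0^\tau\mathbb E\big[I_s(x)h_s(x)^j\big]ds,\qquad j=0,1,2.
$$
Then $m_0(x)=1-\int_0^xm_1$. The product rule gives
$$
I_s(x)h_s(x)=\lambda+\int_{(0,x]}I_s(v)\,dh_s(v)+\int_{(0,x]}h_s(v-)\,dI_s(v).
$$
Take expectations, compensate the last integral, and average over $s$. This yields
$$
m_1(x)=\lambda+J(x)-\int_0^xm_2,
$$
where $J$ is the averaged first integral. For $x<x'\le X$,
$$
0\le J(x')-J(x)\le\frac1\tau\int_0^\tau\mathbb E[U(s+x')-U(s+x)]\,ds\le b(x'-x).
$$
Hence $m_2$ is integrable, $m_1$ is absolutely continuous, and $m_1'\le b-m_2$ almost everywhere.

Where $m_0>0$, let $\eta=m_1/m_0$. By the Cauchy–Schwarz inequality, $m_2\ge m_1^2/m_0$, so
$$
\eta'=\frac{m_1'}{m_0}+\frac{m_1^2}{m_0^2}\le\frac b{m_0}.
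$$
Since $\eta\ge0$ and $(1/m_0)'=\eta/m_0$, we obtain $(\eta^2)'\le2b(1/m_0)'$. Integrating from $\eta(0)=\lambda$ and $m_0(0)=1$ gives
$$
\eta^2\le\lambda^2+2b(1/m_0-1).
$$
As $m_0'=-\eta m_0$, it follows that
$$
x\ge\int_{m_0(x)}^1\frac{dz}{z\sqrt{\lambda^2+2b(1/z-1)}} .
$$
By continuity, this also holds at and after a zero of $m_0$.

Substitute $z=1/(1+\lambda v+bv^2/2)$. The integrand becomes $dv/(1+\lambda v+bv^2/2)$. Thus $m_0(x)\ge G_b(x)$, where $G_b$ is $G$ with $b$ in place of $\sigma^2$. Letting $\tau\to\infty$ and then $b\downarrow\sigma^2$ proves the distributional bound. Fatou's lemma and $\int_0^\infty G=L$ give the bound on the mean. ∎

### C. Proof of Corollary 1

Let $L_1=\int_0^\infty t(1+Y)^{-2}dt$. Integrating $Y'(1+Y)^{-2}$ gives
$$
\lambda L+\sigma^2L_1=1. \tag{4}
$$
Put $t=\sqrt2e^v/\sigma$ and $\omega(v)=(\lambda+\sqrt2\sigma\cosh v)^{-2}$. Since $\omega$ is even,
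$$
L_1=\int_{\mathbb R}\omega\,dv,\qquad L=\frac\sigma{\sqrt2}\int_{\mathbb R}\omega\cosh v\,dv.
$$
The function $\omega\cosh^2v$ is nondecreasing in $\cosh v$. By Chebyshev's association inequality, the mean of $\cosh v$ with weight $\omega$ is at least its mean with weight $\cosh^{-2}v$, which is $\pi/2$. Hence $\sigma L_1\le cL$ with $c=2\sqrt2/\pi$, and (4) gives $L\ge1/(\lambda+c\sigma)$.

Since $c\ge2/3$, Lemma 1 now yields
$$
\frac{\Delta^{\rm ZW}}{L}\le\frac{(\lambda+c\sigma)(\lambda+2\sigma)}{(\lambda+\sigma)^2}\le2c.
$$
For $\lambda=0$, Lemma 1 also gives $\sigma\Delta^{\rm ZW}\le\sqrt{\pi/2}+\epsilon$. Multiplying by $c<1$ proves the last claim. ∎

### D. A Finite-Horizon Problem

In Appendices D, E, and G, we scale time so that $\lambda+\sigma=1$. Then $\epsilon=\mu_1$ and
$$
1\le\Psi\le\Delta^*\le\Delta^{\rm ZW}\le1+\sigma. \tag{5}
$$

Partition the devices into a retained set $\mathcal K$, a pooled set $\mathcal S$, and a dropped set $\mathcal D$. Put $r=\sum_{\mathcal S}\mu_i^2$ and $d=\sum_{\mathcal D}\mu_i^2$, and fix integers $1\le P\le T\le H$.

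The *frame problem* runs on $[0,T]$ from age zero. It has the type-2 stream, the devices of $\mathcal K$ (initially busy with stamp $0$), and a pool with
$$
U(T)\le H,\qquad \mathbb EU(T)\le rT.
$$
The cost of a strategy is $T^{-1}\mathbb E\int_0^T\min\{\Delta(t),P\}dt$. Let $V$ be the infimum of this cost.

**Lemma 3.** *We have*
$$
V\le\Delta^*+\frac{PT}H+\frac PT\Big(P+\sum_{i\in\mathcal K}\frac1{\mu_i}\Big)+dP^3.
$$
*If all devices are pooled, then $V\le\Psi+PT/H$.*

*Proof:* Take any policy and replace $\mathcal S$ by a pool using Lemma 2. For the second claim, start instead from any pool control satisfying (2). Call this the reference system.

Choose $k$ uniformly from $\{0,\dots,m-1\}$ and simulate the reference system up to time $kT$ from the seed. Copy its actions during the next $T$ time units, measuring levels from $U(kT)$. Lower levels and the devices of $\mathcal D$ remain simulated. Stop raising the frame's $U$ at $H$. A retained device skips any sample ordered before its first tick, and agrees with the reference system from that tick on.

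As $m\to\infty$, the expected use of the pool is at most $rT+o(1)$. Any excess is removed, at cost $o(1)$, by leaving the pool unused with vanishing probability.

The truncated frame age can exceed the reference age only when the reference monitor holds an update that was generated inside the frame, has age below $P$, and was not copied. The excess is at most $P$, and it has three possible causes.

- The cap $H$ was exceeded. By Markov's inequality, this has probability at most $T/H+o(1)$.
- A retained device skipped the sample. This matters only until $P$ time units after all retained devices have ticked. The expected duration is at most $P+\sum_{\mathcal K}1/\mu_i$.
- The update came from some $i\in\mathcal D$. This device produces updates with service time below $P$ at mean rate at most $\mu_i^2P$, and each matters for at most $P$ time units. The affected fraction of time is at most $dP^2$.

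Add these errors and let $m\to\infty$. If all devices are pooled, only the first cause occurs. ∎

For an interval starting at $t_0$, define the *local age* $\hat\Delta(t)=\min\{\Delta(t_0+t),t\}$. The next lemma realizes the pool with a reserve of idle devices. Its proof uses the standard quadratic drift method [17].

**Lemma 4.** *Suppose that $\mu_i\le\delta\le1$ on $\mathcal S$, and let $B\ge4H$. Consider successive frames of length $T$. They may be separated by gaps that end at stopping times and preserve the set of idle devices. Given a frame strategy of cost at most $V'$, the real devices can be operated so that:*

*(a) at the end of each frame, the idle devices of $\mathcal S$ have total rate at most $B$;*

*(b) the upper long-run average over frames of $T^{-1}\mathbb E\int_0^T\min\{\hat\Delta,P\}dt$ is at most $V'+P\phi$, where*
$$
\phi=\delta T+\frac{4\delta B+3H/B}{r},
$$
*or $\phi=0$ if $\mathcal S$ is empty.*

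*Proof:* Dropped devices never sample. Retained devices follow the strategy, and any that are idle at the end of a frame sample then. This settles the case $\mathcal S=\emptyset$.

Let $R_k$ be the total rate of the idle devices of $\mathcal S$ at the start of frame $k$. If $R_k<H$, skip the strategy in this frame. Otherwise, place these devices side by side on the level axis, with device $i$ occupying an interval of length $\mu_i$. Mark each of their ticks with an independent uniform level in the corresponding interval. This produces $\Xi$ up to level $R_k$, and the seed supplies the higher levels.

Run the strategy, and let each placed device sample once, when $U$ reaches the top of its interval. Consider a pool delivery $(u,t)$ with $u<U(t-)-\delta$. Its device sampled before $t$ and no earlier than $S(u)$, and it ticks at $t$. Hence an update at least as fresh has been delivered by time $t$. The expected number of other pool deliveries is at most $\delta T$. So in a frame that is not skipped, the local age is dominated by the strategy's age except with probability $\delta T$.

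At the end of every frame, let idle devices of $\mathcal S$ sample one at a time until (a) holds. It remains to bound the frequency of skipped frames.

Let $X_k$ be the total rate of the devices used to realize $U$. Let $F_k$ be the total rate of the devices of $\mathcal S$ that start the frame busy and tick during it. Then
$$
R_{k+1}\ge\min\{B-\delta,\ R_k-X_k+F_k\}.
$$
The initially busy devices of $\mathcal S$ satisfy $\sum\mu_i^2\ge r-\delta B$. Conditionally on the past, therefore,
$$
\mathbb EF_k\ge(r-\delta B)T-\delta T^2\ge rT-2\delta BT,\qquad \mathbb EF_k^2\le T^2+\delta T\le2HT.
$$
Also $\mathbb EX_k\le rT$ and $\mathbb EX_k^2\le HT$, with $X_k=0$ in a skipped frame.

Put $Q_k=(B-\delta-R_k)^+\le B$. Then $Q_{k+1}\le(Q_k+X_k-F_k)^+$, and $Q_k\ge B/2$ in a skipped frame. Squaring gives
$$
\mathbb E[Q_{k+1}^2-Q_k^2]\le4\delta B^2T+3HT-BrT\Pr[\text{frame }k\text{ is skipped}].
$$
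Summing over $k$ bounds the long-run probability of skipping by $(4\delta B+3H/B)/r$. Every frame costs at most $P$, so (b) follows. ∎

The next lemma converts a bound on local ages into a bound on the true age.

**Lemma 5.** *Suppose that, under a policy $\nu$, blocks of length $P$ alternate with gaps of lengths $W_k$, where $\mathbb EW_k^2\le w^2$. Suppose that in each gap some update is both generated and delivered. Let $C_k$ be the integral of the local age over block $k$, and let $\bar c=\limsup_m(mP)^{-1}\sum_{k\le m}\mathbb EC_k$. Then*
$$
\sqrt{\Delta^\nu}\le\sqrt{\bar c}+w\sqrt{2/P}.
$$

*Proof:* The age at the start of block $k$ is at most $W_{k-1}$, with $W_0=0$. The true age exceeds the local age by at most this amount, and only on the initial interval where $\hat\Delta(t)=t$. That interval has length at most $\sqrt{2C_k}$. Also $\hat\Delta(P)\le\sqrt{2C_k}$, since the local age grows at most at unit rate.

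The area under the age over block $k$ and its gap is therefore at most
$$
C_k+(W_{k-1}+W_k)\sqrt{2C_k}+W_{k-1}W_k+W_k^2/2 .
$$
By the Cauchy–Schwarz inequality, its mean is at most $(\sqrt{\mathbb EC_k}+\sqrt2w)^2$. The first $\lceil\tau/P\rceil$ blocks and their gaps cover $[0,\tau]$. Sum over them and use the concavity of the square root. ∎

**Lemma 6.** *For $\alpha>0$, one can compute a number $V'\le V+\alpha$ and a frame strategy of cost at most $V'$. The number of operations is bounded in terms of $|\mathcal K|$, $H$, and $\alpha$ alone.*

*Proof:* Let $1/\beta$ be an integer. Divide time into slots, and the levels $(0,H]$ into cells, all of length $\beta$. The *record* of a slot states whether a type-2 update arrived, which retained devices ticked, and which cells contained a point. Records are i.i.d. on a finite alphabet, with explicit probabilities.

A *grid strategy* acts only at slot boundaries, keeps $U$ a multiple of $\beta$, and uses only past records and the seed. Let $\tilde\Delta$ be the age at the start of a slot, computed with type-2 stamps rounded down to the grid. The *grid cost* is the average over slots of $\min\{\tilde\Delta,P\}+\beta$. It depends only on records and actions. On each path, it is at least the true cost and at most the true cost plus $3\beta$.

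There are finitely many deterministic grid strategies. Minimizing the expected grid cost over their mixtures, subject to $\mathbb EU(T)\le rT$, is a linear program. Some optimal mixture uses at most two strategies, so enumeration finds it. Let $V'$ be its value.

It remains to compare $V'$ with $V$. Given any frame strategy, build a grid strategy as follows. After each slot, draw a detailed history of the slot from its conditional law given the record, and feed it to the given strategy. Carry out the resulting actions at the end of the slot, rounding $U$ down and omitting infeasible samples.

The drawn history has the correct law and the same records as the real one, so we may evaluate the grid cost on it. On this history, every delivery of the given strategy is matched by a simultaneous delivery that is at least as fresh, unless one of two events occurs.

- A retained device ticks within $\beta$ after a sampling time. This has probability at most $\beta T\sum_{\mathcal K}\mu_i^2\le\beta T$.
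- A point of $\Xi$ falls between the two graphs of $U$. The area between them, and hence this probability, is at most $\beta(H+T)$.

Thus $V'\le V+\beta(3+P(H+2T))$. Choose $\beta$ accordingly. ∎

### E. Proof of Theorem 2

The lower bound is Lemma 2. If $\sigma\le1/n$, then (5) gives the upper bound, using ZW. Otherwise, pool all devices and take
$$
P=T=n^2,\qquad H=n^5,\qquad B=n^{10},\qquad \delta=n^{-15}.
$$
Lemmas 3 and 6 provide a frame strategy with $V'\le\Psi+2/n$. Since $r>n^{-2}$, Lemma 4 applies with $\phi\le8n^{-3}$. Taking the frames as blocks gives $\bar c\le V'+8/n$.

After each frame, insert a gap in which busy devices use ZW and idle devices stay idle. End the gap when an update generated in it is delivered. This preserves the set of idle devices.

By Lemma 4(a), the squared rates of the busy devices sum to some $\sigma'^2\ge\sigma^2-\delta B\ge7\sigma^2/8$. Put $\kappa=\lambda+\sigma'$, so that $\kappa^2\ge7/8$. The tail of the gap length is the integrand of (1) for the busy devices. Lemma 1 therefore gives
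$$
\Pr[W_k>x\mid\text{past}]\le(1+\kappa x)e^{-\kappa x}.
$$
Hence $\mathbb EW_k^2\le48/7<8$. Lemma 5 and $\Psi\ge1$ now yield
$$
\sqrt{\Delta^\nu}\le\sqrt{V'+8/n}+4/n\le(1+9/n)\sqrt\Psi. \tag{6}
$$
∎

### F. Proof of Theorem 3

*Part (a).* Scaling gives the form $c_*/\sigma$, and Theorem 1 gives the lower bound. For the upper bound, we pause after unusually fresh deliveries. This adapts the waiting idea of [4], [5].

Fix $\theta>0$, and raise $U$ at unit rate except during pauses. *Active time* is time with the pauses removed. Ignore all points that occur during pauses, which can only increase the age. In active time, the remaining points form a unit-rate Poisson process, and $U(t)=t$.

Call a point $(u,t)$ with $y=t-u>0$ *useful* if no higher level was delivered earlier. This requires a triangle of area $y^2/2$ to be empty. After each useful point with $y<\theta$, pause for $\theta-y$.

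We use the Mecke formula [19]. It says that the expected sum over tuples of distinct Poisson points equals the integral, over their positions, of the expected summand with those points added. The mean pause time per unit of active time is thus
$$
p=\int_0^\theta(\theta-y)e^{-y^2/2}dy.
$$

The area under the age curve is the measure of the pairs of real times $s<s'$ such that no update stamped after $s$ has been delivered by $s'$. We count these pairs per unit of active time.

1. *The time $s'$ is outside the pauses.* For each $s$, the active time until a fresher delivery has tail $e^{-x^2/2}$, independently of the past. These pairs contribute $(1+p)\sqrt{\pi/2}$.

2. *The time $s'$ is in a pause, and $s$ is in the same pause or in none.* One pause contributes $y(\theta-y)+(\theta-y)^2/2$. The total is
$$
q=\int_0^\theta\frac{\theta^2-y^2}2e^{-y^2/2}dy.
$$

3. *The two times are in different pauses.* The triggering points satisfy $u_1<u_2\le t_1<t_2$. Hence $v=t_1-u_2$ lies in $[0,\min\{y_1,y_2\})$. Bounding the probability that both points are useful by one, the total is at most
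$$
\int_0^\theta\Big(\int_v^\theta(\theta-y)\,dy\Big)^2dv=\frac{\theta^5}{20}.
$$

Up to an initial boundary term, these quantities are integrable stationary functionals of a Poisson process. Their averages over active time converge almost surely and in $L^1$. Active time never exceeds real time, so the averages over real time are uniformly integrable as well.

The control therefore satisfies (2) with $\sigma^2=1/(1+p)$, and
$$
c_*\le\frac1{\sqrt{1+p}}\left(\sqrt{\frac\pi2}+\frac{q+\theta^5/20}{1+p}\right).
$$
Take $\theta=2/3$. The inequalities $1-z\le e^{-z}\le1-z+z^2/2$ give
$$
p\ge\frac{\theta^2}2-\frac{\theta^4}{24}>0.2139,\qquad
q+\frac{\theta^5}{20}\le\frac{\theta^3}3+\frac{\theta^5}{60}+\frac{\theta^7}{280}<0.1012 .
$$
Thus $c_*<1.3367/1.1017<1.214$.

*Part (b).* After each type-2 arrival, keep $U$ constant for time $\theta=a/\lambda$. Then raise it at rate $b=\sigma^2e^a$ until the next arrival. It rises during a fraction $e^{-a}$ of the time, so (2) holds.

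In steady state, the time $A$ since the last type-2 arrival is exponential with rate $\lambda$. On $\{A\le\theta\}$ the age equals $A$, which contributes $(1-(1+a)e^{-a})/\lambda$ to the mean.

Given $A=\theta+v$ with $v>0$, the age has tail $e^{-bx^2/2}$ for $x<v$, and tail $e^{-bv^2/2}$ for $v\le x<v+\theta$. Averaging over $v$, this case contributes $e^{-a}(1+a)Z(\lambda,\sqrt b)$. Adding the two contributions proves (3).

At $a=0$, the right side of (3) equals $1/\lambda-Z(\lambda,\sigma)$ and has positive derivative. Hence $\Psi<Z$.

*Part (c).* The same inequalities for $e^{-z}$ give
$$
\frac b{\lambda^3}\Big(1-\frac{3b}{\lambda^2}\Big)\le\frac1\lambda-Z(\lambda,\sqrt b)\le\frac b{\lambda^3}.
$$
Taking $b=\sigma^2$ proves the claim about $Z$. Let $\ell=\ln(\lambda^2/\sigma^2)$ and use (3) with $a=\ell-\ln\ell$, so that $b=\lambda^2/\ell$. Then
$$
\frac1\lambda-\Psi\ge\frac{\sigma^2}{\lambda^3}(1+\ell-\ln\ell)(1-3/\ell).
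$$
In the other direction, (4) gives $1/\lambda-\Psi\le1/\lambda-L=\sigma^2L_1/\lambda$, where
$$
L_1\le\int_0^{\lambda/\sigma^2}\frac{t\,dt}{(1+\lambda t)^2}+\int_{\lambda/\sigma^2}^\infty\frac{4\,dt}{\sigma^4t^3}\le\frac{\ln(1+e^\ell)+2}{\lambda^2}.
$$
The two bounds are asymptotically equal. ∎

### G. Proof of Theorem 4

Suppose first that $\mu_1\le n^{-15}$, and use the policy of Appendix E. If that policy is ZW, return $\widehat V=1+\sigma$. Otherwise, by (6), we may return
$$
\widehat V=\big(\sqrt{V'+8/n}+4/n\big)^2. \tag{7}
$$

Now suppose that $\mu_1>n^{-15}$. We separate fast devices from slow ones by discarding a light band of rates, as in the shifting technique of [18]. Put $P=n^{32}$, $\gamma=1/(nP^3)$, and $\delta_0=n^{-15}$. Define recursively
$$
T_j=nP(P+\delta_j^{-3}),\quad H_j=nPT_j,\quad B_j=\frac{nPH_j}\gamma,\quad \delta_{j+1}=\frac\gamma{nPB_j}.
$$
The bands $(\delta_{j+1},\delta_j]$ with $0\le j<1/\gamma$ are disjoint, and $\sigma^2\le1$. So in some band the squared rates sum to at most $\gamma$. Fix such a $j$.

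Let $\mathcal K=\{i:\mu_i>\delta_j\}$. Let $\mathcal S=\{i:\mu_i\le\delta_{j+1}\}$ if these squared rates sum to at least $\gamma$, and let $\mathcal S$ be empty otherwise. Drop the remaining devices. Then
$$
d\le2\gamma,\qquad |\mathcal K|\le\delta_j^{-2},\qquad \sum_{i\in\mathcal K}1/\mu_i\le\delta_j^{-3}.
$$

Use $T=T_j$, $H=H_j$, $B=B_j$, and $\delta=\delta_{j+1}$. Lemmas 3 and 6 give a frame strategy with $V'\le\Delta^*+5/n$. Lemma 4, applied without gaps, turns it into a policy $\nu_0$ with $P\phi\le8/n$.

Divide every frame into blocks of length $P$. The local age of a block is at most $P$ and at most the local age of its frame. Hence $\bar c\le V'+8/n$.

The policy $\nu$ suspends $\nu_0$ after every block and inserts a gap. During the gap:

- Devices other than device 1 use ZW if they are busy, and stay idle otherwise.
- Device 1 samples as soon as it is idle, and the gap ends when that sample is delivered.
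- Device 1 then samples again if and only if it was busy at the start of the gap.

The set of busy devices is thus restored. The gap ends by the second tick of device 1, so $\mathbb EW_k^2\le6/\mu_1^2<8n^{30}$.

The policy $\nu_0$ is shown only the ticks and arrivals inside the blocks. By the strong Markov property, their concatenation has the original law. Each $C_k$ depends only on updates generated and delivered inside block $k$, so the gaps leave $\bar c$ unchanged.

With $\widehat V$ as in (7), Lemma 5 gives $\Delta^\nu\le\widehat V$. Since $\Delta^*\ge1$,
$$
\sqrt{\widehat V}\le\sqrt{\Delta^*+13/n}+4/n\le(1+11/n)\sqrt{\Delta^*}.
$$

Normalizing the rates, listing those above $\delta_{1/\gamma}$, and forming the partition take $O(N)$ operations. The list has at most $\delta_{1/\gamma}^{-2}$ entries. Choosing $j$ and applying Lemma 6 therefore take a number of operations that depends only on $n$. ∎
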